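\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\newtheorem{example}{\bfseries Example}
\newtheorem{assumption}{\it Assumption}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}
\allowdisplaybreaks

\title{\LARGE\bf Disturbance Observer-based Control Barrier Functions Beyond Minimum Phase: A Sharp Local Law for the Safety Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how small the margin of a safe controller can be when disturbances are mismatched and the internal state must stay bounded. The setting is a small neighborhood of an equilibrium on the boundary of the safe set, with exact state measurements and small smooth disturbances and references. The system is analytic, with involutive input directions, a disturbance matrix of full column rank, input relative degrees that the disturbance does not change, hyperbolic zero dynamics, and a stabilizable linearization. A Lie bracket test gives an index $\rho^*\in\{1,2,\dots,\infty\}$. For a large input bound $U$, the least margin over all causal controllers is shown to have exact order $U^{1-\rho^*}$, and to be zero if $\rho^*=\infty$. Whenever $\rho^*\ge2$, this is achieved by a disturbance observer and a quadratic program with slightly oscillating control barrier functions. In particular, unstable zero dynamics generically do not force a positive margin once some relative degree is at least two. For a cart--pole, a positive margin is locally unavoidable on a level rail and avoidable on an inclined one.
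\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn a safety requirement into linear constraints on the input \cite{ames}. Under disturbances, these constraints are usually tightened against the worst case \cite{jankovic}. The system then keeps a margin from the boundary of the safe set, and it cannot follow desired trajectories that are safe but close to that boundary.

A disturbance observer (DOB) can reduce this margin \cite{das,wangxu,alan}. Wang and Xu \cite{wangxu} showed that, for relative degree one, the margin of their DOB-CBF quadratic program (QP) can be made arbitrarily small. They also gave two designs for triangular systems with a mismatched disturbance, and left more general systems to future work. Later designs for mismatched disturbances cover strict-feedback and dual-relative-degree systems \cite{proxy,cohen}. These results give sufficient conditions. They do not say for which systems the margin can be removed, or how much input this requires.

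The difficulty lies in the internal state. Holding a system near the boundary confines it to the zero dynamics of the safety output, and these are often unstable for underactuated robots. Unstable zero dynamics are known to obstruct exact asymptotic tracking \cite{grizzle} and to bound quadratic output costs from below \cite{seron}. Classical results on almost disturbance decoupling assume triangular structure \cite{marino}, and allow unstable zero dynamics when the disturbance does not drive their unstable part \cite{isidori96}. Stable inversion avoids the obstruction but needs the future of the signals \cite{devasia}. All this suggests that a non-minimum-phase system must keep a positive margin.

This paper shows that this conclusion is generically false when some relative degree is at least two, and gives the exact condition that replaces it. The characterization is local, concerns small smooth signals, and holds under Assumptions \ref{as1} and \ref{as2} below. Let $\delta^*(U)$ be the least margin of any causal controller with $|u|\le U$, for a fixed state region and a fixed signal bound. Theorem \ref{thm:law} states that
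\begin{equation}\label{law}
c\,U^{1-\rho^*}\le\delta^*(U)\le C\,U^{1-\rho^*}\quad\text{for large }U,
\end{equation}
where $\rho^*$ is computed from Lie brackets at the equilibrium. There are three cases.
\begin{itemize}
\item If $\rho^*=\infty$, as for minimum-phase systems, one input bound suffices for every positive margin.
\item If $2\le\rho^*<\infty$, the margin tends to zero although the zero dynamics are unstable. The index is then one of the relative degrees.
\item If $\rho^*=1$, a positive margin remains for every input bound, even if the disturbance is measured exactly.
\end{itemize}
The upper bound for $\rho^*\ge2$ comes from a DOB-CBF-QP. This design also applies to large disturbances when a certain averaged system has an invariant set (Theorem \ref{thm:design}).

The design uses the classical mechanism of vibrational control \cite{bellman,martinez}. The closest work known to us is that of Bressan and Rampazzo \cite{bressan}, who stabilize mechanical systems by using the squared velocities of vibrating constraints as inputs. Ne\v{s}i\'c et al.\ \cite{nesic} stabilize the zero dynamics of nonaffine systems by switching among output-zeroing inputs. Our proof also borrows Coron's idea of linearizing along a periodic motion \cite{coron} and Krener's maximal rank argument \cite{krener}; hyperbolicity and accessibility were combined to study control sets in \cite{colonius}. The contribution here is a necessary and sufficient test, for arbitrary relative degrees and several constraints, together with the sharp exponent in \eqref{law}.

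Section \ref{sec:pre} gives the normal form, the observer and the problems. Section \ref{sec:main} contains the design, the test and the lower bound. Section \ref{sec:ex} works out two examples, and Section \ref{sec:con} concludes.

\section{Preliminaries \& Problem Statement}\label{sec:pre}

We write $D=\mathrm d/\mathrm dt$ and use $|\cdot|$ for the Euclidean and induced norms. Constants $c,C>0$ may change from line to line.

\subsection{Safe Set \& Normal Form}

Consider the system
\begin{equation}\label{sys}
\dot x=f(x)+g_1(x)u+g_2(x)d(t),
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and unknown disturbance $d\in\R^l$, and the safe set
\begin{equation}\label{safe}
\C=\{x: h_i(x)\ge0,\ i=1,\dots,p\},\qquad p\le m.
\end{equation}
Let $y=h(x)=(h_1(x),\dots,h_p(x))$. The origin is an equilibrium on the boundary: $f(0)=0$ and $h(0)=0$.

\begin{assumption}\label{as1}
Near the origin, $f,g_1,g_2,h$ are analytic and the following hold.

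(i) The columns of $g_1$ span an involutive distribution of rank $m$, and $g_2(0)$ has full column rank.

(ii) There are integers $r_i\ge1$ such that the $p$ rows $L_{g_1}L_f^{r_i-1}h_i(0)$ are independent and
\[
L_{g_1}L_{X_1}\cdots L_{X_k}h_i\equiv0,\qquad 0\le k\le r_i-2,
\]
whenever each $X_j$ is $f$ or a column of $g_2$.
\end{assumption}

Involutivity is automatic for $m=1$. Part (ii) says that the disturbance does not change the input relative degrees $r_i$. It places no restriction on $g_2$ if all $r_i\le2$. The disturbance relative degree may be lower than $r_i$, as in the triangular systems of \cite{wangxu}.

If $p<m$, add linear outputs $y_i=h_i(x)$, $p<i\le m$, with $r_i=1$, so that the $m$ rows in (ii) are independent. These outputs carry no requirement. Let $r=\max_i r_i$.

Let $y_d(t)\in\R^p$ be a desired output, and put $y_{d,i}=0$ for $i>p$. Stack $(y_d,d)$ and its first $r$ derivatives in a vector $w$, and stack the errors
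\[
e_{i,k}=y_i^{(k)}-y_{d,i}^{(k)},\qquad i\le m,\quad 0\le k<r_i,
\]
in a vector $e$. By (ii), $e$ is a function of $(x,w)$. By (i) and \cite[Prop.~5.1.2]{isidori}, there is an analytic map $\eta(x)$ with $\eta(0)=0$ and $L_{g_1}\eta\equiv0$ such that $(\eta(x),e(x,0))$ are local coordinates. Hence $\Phi:(x,w)\mapsto(\eta,e,w)$ is an analytic diffeomorphism near the origin, and
\begin{equation}\label{nf}
\begin{split}
\dot e_{i,k}&=e_{i,k+1},\qquad k<r_i-1,\\
\dot e_{i,r_i-1}&=a_i(x,w)+b_i(x,w)u,\\
\dot\eta&=q(\eta,e,w).
\end{split}
\end{equation}
The matrix $b$ with rows $b_i$ is invertible near the origin. The functions $e,a_i,b_i$ are polynomial in $w$ and do not involve $d^{(r)}$. The function $q$ vanishes at the origin and involves no derivative of order $r$. It depends on $e$ and $y_d$ only through the sums $e_{i,k}+y_{d,i}^{(k)}$.

\begin{assumption}\label{as2}
The matrix $A=\pa_\eta q(0)$ has no eigenvalue on the imaginary axis, and $(\pa_xf(0),g_1(0))$ is stabilizable.
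\end{assumption}

For $p=m$, the eigenvalues of $A$ are the zeros of the linearized system. We denote the unstable subspace of $A$ by $E^u$.

Two classical facts will be used. By Nagano's theorem \cite{nagano}, if $\Lie$ is a Lie algebra of analytic vector fields, then through every point passes an analytic submanifold whose tangent space at each of its points $\eta$ is $\Lie(\eta)=\{Z(\eta):Z\in\Lie\}$. By the Landau--Kolmogorov inequality \cite{schoenberg}, the sup norms on a half-line satisfy
\begin{equation}\label{lk}
\|\varphi^{(k)}\|\le C_j\|\varphi\|^{1-k/j}\|\varphi^{(j)}\|^{k/j},\qquad 0\le k<j.
\end{equation}

\subsection{Extended Disturbance Observer}

We use a high-gain form of the extended DOB of \cite{ginoya,wangxu}. Choose $L$ with $Lg_2(0)=I$ and a gain $\alpha\ge1$, and put $c_k=\binom r{k+1}$. For $0\le k<r$, let
\begin{equation}\label{dob}
\begin{split}
\hat d_k&=z_k+c_k\alpha^{k+1}Lx,\\
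\dot z_k&=\hat d_{k+1}-c_k\alpha^{k+1}L(f+g_1u+g_2\hat d_0),
\end{split}
\end{equation}
with $\hat d_r\equiv0$ and $\hat d_k(0)=0$. The scaled errors $\tilde d_k=\alpha^{r-1-k}(\hat d_k-d^{(k)})$ obey
\[
D\tilde d_k=\alpha\big(\tilde d_{k+1}-c_kLg_2(x)\tilde d_0\big),\qquad \tilde d_r=-d^{(r)}/\alpha .
\]
If $Lg_2=I$, all eigenvalues of this system equal $-\alpha$. A quadratic Lyapunov function for that case remains valid when $|Lg_2-I|\le\gamma_0$, for some $\gamma_0>0$ depending only on $r$.

Let $\hat w$ be $w$ with $d^{(k)}$ replaced by $\hat d_k$ for $k<r$. While $|Lg_2(x)-I|\le\gamma_0$ and $w$ lies in a given compact set, it follows that
\begin{equation}\label{doberr}
|\hat w(t)-w(t)|\le C\big(\alpha^{r-1}\exp(-c\alpha t)+1/\alpha\big),
\end{equation}
with constants independent of $\alpha$ and $u$.

\subsection{Problem Statement}

Let $N\subset\R^n$ be bounded and open, and let $W$ be a compact set of values of $w$. The pair $(N,W)$ is \emph{regular} if, on a neighborhood of $\bar N\times W$, the form \eqref{nf} is valid, $\Phi$ is a diffeomorphism onto its image, $b$ is invertible, and $|Lg_2-I|\le\gamma_0$. Write $W_\omega=\{|w|\le\omega\}$. Under Assumption \ref{as1}, $(N,W_\omega)$ is regular for all small neighborhoods $N$ of the origin and all small $\omega$.

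A signal $(y_d,d)$ is \emph{admissible} if it is $C^r$, the entries of $y_d$ are nonnegative, and $w(t)\in W$ for all $t\ge0$. A \emph{causal controller} is a deterministic rule that produces a measurable input from the past and present of $x$ and $y_d$, with a unique closed-loop solution. It \emph{attains the margin} $\delta$ from a given initial state if, for every admissible signal,
\begin{equation}\label{goal}
\begin{gathered}
x(t)\in N\cap\C\quad\text{for all }t\ge0,\\
\limsup_{t\to\infty}\ \max_{i\le p}|y_i(t)-y_{d,i}(t)|\le\delta .
\end{gathered}
\end{equation}
For $y_d\equiv0$, this asks the system to stay safe and to settle within $\delta$ of the boundary, as measured by $h$. Let $\delta^*(U)$ be the infimum of the attained margins over all initial states and all causal controllers with $|u|\le U$.

\begin{problem}\label{p1}
For fixed $N$ and $W$, design DOB-based controllers that attain arbitrarily small margins.
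\end{problem}

\begin{problem}\label{p2}
For small $N$ and $W=W_\omega$, decide when Problem \ref{p1} is solvable, and find the order of $\delta^*(U)$ as $U\to\infty$.
\end{problem}

In both problems, the signal bound is not allowed to shrink with the margin.

\section{Main Results}\label{sec:main}

Section \ref{sec:design} solves Problem \ref{p1} when an averaged system has an invariant set. Section \ref{sec:test} constructs such a set from a Lie bracket condition. Section \ref{sec:lower} proves that the condition is necessary and solves Problem \ref{p2}.

The idea is as follows. An oscillation of $y_i$ with frequency $\Omega$ and amplitude $\Omega^{1-r_i}$ needs an input of order $\Omega$, and it makes $e_{i,r_i-1}$ oscillate with an amplitude independent of $\Omega$. If $q$ is nonlinear in this variable, the shape of the oscillation acts as a new input to the internal dynamics. Outputs of higher relative degree provide this input at a smaller cost in margin.

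Accordingly, for $\rho\in\{2,3,\dots,\infty\}$ define
\begin{align*}
I_\rho&=\{i\le p: r_i\ge\rho\}\cup\{p+1,\dots,m\},\\
V_\rho&=\{v\in\R^m: v_i=0\text{ for }i\notin I_\rho\}.
\end{align*}
For $v\in\R^m$, let $\iota v$ be the vector $e$ with $e_{i,r_i-1}=v_i$ and all other entries zero. A \emph{profile} of amplitude $\sigma>0$ is a smooth $1$-periodic function $\phi:\R\to V_\rho$ with $|\phi|\le\sigma$ and $\int_0^1\phi_i=0$ for $i\le p$. Its averaged system is
\begin{equation}\label{avg}
\dot\eta=\int_0^1q\big(\eta,\iota\phi(s),w(t)\big)\,\mathrm ds .
\end{equation}

\subsection{DOB-CBF-QP for Solving Problem \ref{p1}}\label{sec:design}

\begin{definition}\label{def:inv}
Let $(N,W)$ be regular. A nonempty compact set $S$ of internal states is \emph{$\rho$-invariant on average} if there are profiles $\phi^1,\dots,\phi^J$ of some amplitude $\sigma$, a map $\tau:S\to[0,\infty)^J$, and compact sets $S_-\subset\operatorname{int}S$ and $S_+$, such that:

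(a) The sum $\sum_j\tau_j$ is bounded above and bounded away from zero on $S$.

(b) For every $\eta_0\in S$ and every continuous $w(\cdot)$ in $W$, the solution of \eqref{avg} from $\eta_0$ that uses $\phi^1,\dots,\phi^J$ in turn, for the durations $\tau_j(\eta_0)$, stays in $S_+$ and ends in $S_-$.

(c) $\Gamma\times W\subset\Phi(N\times W)$, where
\[
\Gamma=S_+\times\{\iota v: v\in V_\rho,\ |v|\le2\sigma\}.
\]
\end{definition}

Given such a set, a start time $t_0>0$ and a frequency $\Omega\ge1$, the controller generates a ripple $\xi(t)\in\R^m$, with $\xi=0$ before $t_0$. At time $t_k$ it measures $\eta(t_k)$ and begins a \emph{cycle} of $J$ slots with lengths $\tau_j(\eta(t_k))$. The cycle ends at $t_{k+1}$. On a slot $[t',t'']$ with profile $\phi$, set
\begin{equation}\label{ripple}
\xi_i(t)=\Omega^{1-r_i}\beta\big(\Omega(t-t')\big)\beta\big(\Omega(t''-t)\big)\Theta_i(\Omega t).
\end{equation}
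Here $\Theta_i$ is $1$-periodic with $\Theta_i^{(r_i-1)}=\phi_i$, and $\Theta_i=0$ for $i\notin I_\rho$. It exists because $\phi_i$ has zero mean or $r_i=1$. The smooth function $\beta:\R\to[0,1]$ is $0$ on $(-\infty,0]$ and $1$ on some $[\ell,\infty)$. Thus $\xi$ is smooth across slots.

Let $\bar v=(\xi_i^{(r_i-1)})_{i\le m}\in V_\rho$. By Leibniz' rule, stretching $\beta$ by a large fixed factor gives $|\bar v|\le2\sigma$. On each slot, $\bar v(t)=\phi(\Omega t)$ outside a set of length $2\ell/\Omega$. Moreover, for a constant $C_0>0$,
\begin{equation}\label{ripplebd}
|\xi_i^{(k)}|\le C_0\Omega^{k+1-r_i},\qquad 0\le k\le r_i .
\end{equation}
Put $\kappa=C_0\Omega^{1-\rho}$ if $\rho<\infty$, and take any $\kappa\in(0,1/\Omega]$ if $\rho=\infty$. In both cases $|\xi_i|\le\kappa$ for $i\le p$.

As for exponential CBFs \cite{nguyen}, define
\[
s_{i,k}=(D+1)^k(y_i-y_{d,i}-\xi_i),\qquad 0\le k\le r_i .
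\]
By \eqref{nf}, $s_{i,r_i}=\psi_i(t,x,w)+b_i(x,w)u$, where
\[
\psi_i=a_i+\sum_{k<r_i}\binom{r_i}{k}e_{i,k}-(D+1)^{r_i}\xi_i .
\]
The CBF conditions for the barriers $s_{i,0}-\kappa$ and $5\kappa-s_{i,0}$ read $\kappa\le s_{i,r_i}\le5\kappa$. We tighten them by $\kappa$ and evaluate them at the estimate:
\begin{equation}\label{kdob}
\begin{split}
K_{DOB}=\{u:\ &2\kappa\le\psi_i(t,x,\hat w)+b_i(x,\hat w)u\le4\kappa,\\
&i=1,\dots,m\}.
\end{split}
\end{equation}

\begin{theorem}\label{thm:design}
Consider the system \eqref{sys}, the safe set \eqref{safe} and the DOB \eqref{dob}. Suppose that Assumption \ref{as1} holds, $(N,W)$ is regular, and $S$ is $\rho$-invariant on average. For every sufficiently small $\eps>0$ there are $t_0,\Omega_0,C_1>0$ with the following property.

Let $\Omega\ge\Omega_0$, let $\kappa$ be as above, and let $\alpha$ be sufficiently large, depending on $\Omega$ and $\kappa$. Apply $u=0$ before $t_0$. Afterwards apply any $u\in K_{DOB}$ that, on each cycle, is continuous in $t$ and locally Lipschitz in $(x,\hat w)$. If the signal is admissible and
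\begin{equation}\label{init}
x(0)\in N,\quad \eta(0)\in S_-,\quad \eps\le s_{i,k}(0)\le2\eps
\end{equation}
for all $i\le m$ and $k<r_i$, then $K_{DOB}$ is nonempty for all $t\ge t_0$, $|u|\le C_1\Omega$, and \eqref{goal} holds with $\delta=6\kappa$.
\end{theorem}

\begin{proof}
Choose $\mu>0$ such that the closed $\mu$-neighborhood of $S_-$ lies in $S$, and the closed $2\mu$-neighborhood $\Gamma'$ of $\Gamma$ satisfies $\Gamma'\times W\subset\Phi(N\times W)$. Then $q$ is Lipschitz on $\Gamma'\times W$. We work on the maximal time interval on which the solution exists, $(\eta,e)\in\operatorname{int}\Gamma'$, and every cycle has begun in $S$. Constants $C$ do not depend on $\eps,\Omega,\kappa,\alpha$ or the signal.

\emph{Step 1: Start-up.} While $u=0$, the derivatives of $\eta$ and $e$ are bounded. For small $\eps$ and a small multiple $t_0$ of $\eps$, on $[0,t_0]$ we therefore have $\eta\in S$, $|e|\le\mu$, and $s_{i,k}\in[\eps/2,3\eps]$ for $k<r_i$. In particular, $x\in\C$ on this interval. Take $\Omega_0$ so large that $\kappa\le\eps/2$.

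\emph{Step 2: Feasibility.} By \eqref{doberr}, $\hat w-w$ tends to zero as $\alpha\to\infty$, uniformly for $t\ge t_0$. Hence $b(x,\hat w)$ has a uniformly bounded inverse for large $\alpha$. So $K_{DOB}$ is nonempty, and by \eqref{ripplebd} its elements satisfy $|u|\le C_1\Omega$. Replacing $\hat w$ by $w$ changes $\psi_i+b_iu$ by at most $C\Omega|\hat w-w|$, which is below $\kappa$ for large $\alpha$. Thus $\kappa\le s_{i,r_i}\le5\kappa$.

\emph{Step 3: Safety.} Since $\dot s_{i,k}=-s_{i,k}+s_{i,k+1}$, downward induction on $k$ gives
\[
\kappa\le s_{i,k}\le3\eps\quad\text{for }t\ge t_0 .
\]
Consequently $y_i=y_{d,i}+\xi_i+s_{i,0}\ge y_{d,i}\ge0$ for $i\le p$. Each $e_{i,k}-\xi_i^{(k)}$ is a fixed linear combination of $s_{i,0},\dots,s_{i,k}$. With \eqref{ripplebd}, this yields
\begin{equation}\label{eclose}
|e-\iota\bar v|\le C(\eps+1/\Omega).
\end{equation}

\emph{Step 4: The internal state.} On a cycle, let $\bar\eta$ be the averaged solution in Definition \ref{def:inv}(b) from $\eta(t_k)$. On a slot with profile $\phi$, put
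\[
G(t,s)=q(\bar\eta(t),\iota\phi(s),w(t))-\dot{\bar\eta}(t).
\]
This function has zero mean in $s$. It is uniformly Lipschitz in $t$, because $q$ involves only derivatives of order below $r$. Hence $G(t,\Omega t)$ has integral $O(\Omega^{-2})$ over an interval of length $1/\Omega$, and $O(1/\Omega)$ over any subinterval of the slot. Also,
\[
|\dot\eta-\dot{\bar\eta}-G(t,\Omega t)|\le C|\eta-\bar\eta|+C|e-\iota\phi(\Omega t)|.
\]
By \eqref{eclose} and the construction of $\bar v$, the last term has integral at most $C(\eps+1/\Omega)$ over the cycle. Gr\"onwall's inequality gives $|\eta-\bar\eta|\le C(\eps+1/\Omega)$.

For small $\eps$ and large $\Omega_0$, this bound and \eqref{eclose} are both below $\mu/2$. Then $(\eta,e)$ stays within $\mu$ of $\Gamma$, and $\eta(t_{k+1})\in S$. The observer state is bounded and cycles have a minimal length, so the maximal interval is $[0,\infty)$. Finally, the induction of Step 3 gives $\limsup s_{i,0}\le5\kappa$, so $\limsup|y_i-y_{d,i}|\le6\kappa$ for $i\le p$.
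\end{proof}

Given a locally Lipschitz nominal law $u_{nom}$, one such controller is the DOB-CBF-QP
\begin{equation}\label{qp}
\begin{split}
\min_u\quad&|u-u_{nom}|^2\\
\text{s.t.}\quad&u\in K_{DOB},\\
&\text{DOB \eqref{dob} and ripple \eqref{ripple}}.
\end{split}
\end{equation}
In the variables $\psi_i+b_iu$, this is a strongly convex program over a fixed box, so its solution has the required regularity.

\begin{remark}
The constraints in \eqref{qp} are two-sided and narrow, because the ripple must be executed to control $\eta$. The task therefore enters mainly through $y_d$. No preview is used, so an admissible $y_d$ may be generated online, for instance by a safety filter on a reference model as in \cite{proxy}.
\end{remark}

\subsection{A Lie Bracket Test for Invariance on Average}\label{sec:test}

Put $Q(\eta,v)=q(\eta,\iota v,0)$. Let $\Lie_\rho$ be the Lie algebra generated by the following vector fields of $\eta$:
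\begin{itemize}
\item the zero dynamics $Q(\cdot,0)$;
\item the first derivatives $\pa_{v_i}Q(\cdot,0)$ with $i>p$;
\item all partial derivatives of $Q$ of order at least two in the variables $v_i$, $i\in I_\rho$, evaluated at $v=0$.
\end{itemize}
These algebras decrease with $\rho$, and $\Lie_\rho=\Lie_\infty$ for $\rho>r$. Define the index
\begin{equation}\label{index}
\rho^*=\max\{\rho\in\{2,\dots,\infty\}: E^u\subset\Lie_\rho(0)\},
\end{equation}
with $\rho^*=1$ if the set is empty. Thus $\rho^*\in\{1,r_1,\dots,r_p,\infty\}$. For a profile $\phi$, write $Y_\phi(\eta)=\int_0^1Q(\eta,\phi(s))\,\mathrm ds$.

\begin{lemma}\label{lem:span}
For small $\eta$ and small $\sigma>0$, the value at $\eta$ of each generator of $\Lie_\rho$ lies in the span of the vectors $Y_\phi(\eta)$, where $\phi$ ranges over the profiles of amplitude $\sigma$.
\end{lemma}

\begin{proof}
Let the row vector $\nu$ annihilate this span, and put $\chi(v)=\nu Q(\eta,v)$ on the ball of radius $\sigma$ in $V_\rho$. Mollification preserves means and bounds. Hence $\int_0^1\chi(\phi)=0$ also for step functions $\phi$ that satisfy the mean and amplitude conditions. For $v,v'$ in the ball, with midpoint $v''$, this gives
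\begin{align*}
\tfrac14\chi(v)+\tfrac14\chi(v')+\tfrac12\chi(-v'')&=0,\\
\tfrac12\chi(v'')+\tfrac12\chi(-v'')&=0 .
\end{align*}
So $\chi$ preserves midpoints and, being continuous, is affine. Constant profiles show that $\chi(v)=0$ when $v_1=\dots=v_p=0$. Thus $\chi$ is a linear function of $v_1,\dots,v_p$, and $\nu$ annihilates every generator at $\eta$.
\end{proof}

The averaged system need not be controllable near the origin. For example, a term $v_i^2$ pushes in only one direction. The next proof therefore moves to a nearby periodic orbit.

\begin{theorem}\label{thm:cycle}
Consider the system \eqref{sys}. Suppose that Assumption \ref{as1} holds, $A$ has no eigenvalue on the imaginary axis, and $E^u\subset\Lie_\rho(0)$. Then, for every sufficiently small open neighborhood $N$ of the origin, there is $\omega>0$ such that $(N,W_\omega)$ is regular and admits a set that is $\rho$-invariant on average, with $\operatorname{int}S_-\ne\emptyset$.
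\end{theorem}

\begin{proof}
\emph{Step 1: Periodic orbits.} Choose linear coordinates $\eta=(\eta_u,\eta_s)$ and $\lambda>0$ such that $A=\operatorname{diag}(A_u,A_s)$, $A_u+A_u^\top\succeq2\lambda I$ and $A_s+A_s^\top\preceq-2\lambda I$. For bounded $\varphi$ on $\R$, the equation $\dot\eta=A\eta+\varphi$ has a unique bounded solution $\mathcal G\varphi$, and $\|\mathcal G\varphi\|\le(2/\lambda)\|\varphi\|$.

Let $Z(\eta)$ be a matrix whose columns belong to $\Lie_\rho$ and equal the coordinate vectors of $E^u$ at $\eta=0$. Take $R>0$ so small that, for $|\eta|,|v|\le R$,
\[
|Z(\eta)-Z(0)|\le\tfrac12,\qquad|\pa_\eta Q(\eta,v)-A|\le\lambda/8,
\]
and that all points with $|\eta|,|e|,|w|\le2R$ correspond to states in $N$. Then take $\sigma\le R$ with $|Q(0,v)|\le\lambda R/8$ for $|v|\le\sigma$.

A \emph{schedule} is a finite list of profiles of amplitude $\sigma$, with durations $\tau_j\ge0$ of sum $T>0$. Repeating it gives a $T$-periodic field $Y(t,\eta)$. The map
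\[
\eta(\cdot)\mapsto\mathcal G\big(Y(\cdot,\eta)-A\eta\big)
\]
sends the ball $\|\eta\|\le R$ of bounded continuous functions into the ball of radius $R/2$, with Lipschitz constant $1/4$. So $\dot\eta=Y(t,\eta)$ has exactly one solution on $\R$ bounded by $R$. It is bounded by $R/2$, and by uniqueness it is $T$-periodic. Denote its value at time $0$ by $\eta^*(\tau)$.

Let $P(\eta,\tau)$ be the composition of the flows in the schedule, and put
\[
M=\pa_\eta P(\eta^*(\tau),\tau),\qquad B=\pa_\tau P(\eta^*(\tau),\tau).
\]
The same contraction estimate shows that the variational equation has no nonzero bounded solution on $\R$. Hence $I-M$ is invertible. By the implicit function theorem and uniqueness, $\eta^*$ is smooth in $\tau$, also where some durations vanish, and
\begin{equation}\label{deta}
\pa_\tau\eta^*=(I-M)^{-1}B .
\end{equation}

\emph{Step 2: A schedule of maximal rank.} Choose a schedule for which $\operatorname{rank}B$ is largest among all schedules. Rank is lower semicontinuous, so for this list of profiles it is maximal on an open set $\mathcal O$ of positive durations.

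Fix $\tau\in\mathcal O$ and any profile $\phi$. Run the schedule twice and append $\phi$ with duration zero. The new schedule has the same periodic solution, and its matrix of derivatives with respect to the durations is
\[
[\,MB\quad B\quad Y_\phi(\eta^*)\,].
\]
By maximality, $M\im B\subset\im B$ and $Y_\phi(\eta^*)\in\im B$. Then \eqref{deta} gives $\im\pa_\tau\eta^*=\im B$.

After shrinking $\mathcal O$, the constant rank theorem makes $\Sigma=\eta^*(\mathcal O)$ a submanifold with tangent spaces $\im B$. Every $Y_\phi$ is tangent to $\Sigma$. By Lemma \ref{lem:span}, so are the generators of $\Lie_\rho$, and hence all their brackets. Fix $\tau^*\in\mathcal O$ and evaluate $\eta^*,M,B$ there. We obtain
\begin{equation}\label{ZinB}
\im Z(\eta^*)\subset\im B .
\end{equation}

\emph{Step 3: Stabilizability.} Suppose that a complex row vector $\nu\ne0$ satisfies $\nu M=z\nu$ with $|z|\ge1$, and $\nu B=0$. The solution of the adjoint equation $\dot\nu=-\nu\,\pa_\eta Y$ along the orbit, starting from this vector, obeys $\nu(t+T)=z^{-1}\nu(t)$. It is therefore bounded for $t\ge0$. On the other hand,
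\[
D\big(|\nu_s|^2-|\nu_u|^2\big)\ge(2\lambda-\lambda/4)|\nu|^2\ge\lambda\big(|\nu_s|^2-|\nu_u|^2\big).
\]
Boundedness forces $|\nu_s|\le|\nu_u|$ at $t=0$. Thus
\[
|\nu Z(\eta^*)|\ge|\nu_u|-\tfrac12|\nu|\ge\big(\tfrac1{\sqrt2}-\tfrac12\big)|\nu|>0,
\]
which contradicts \eqref{ZinB}. By the Hautus test, there is $F$ such that $M+BF$ has spectral radius below one.

\emph{Step 4: The invariant set.} Take a norm in which $M+BF$ is a contraction, and put $\tau(\eta)=\tau^*+F(\eta-\eta^*)$. On a small closed ball $S$ around $\eta^*$ in this norm, the durations are positive and $\eta\mapsto P(\eta,\tau(\eta))$ maps $S$ into a strictly smaller concentric ball. The corresponding trajectories stay in $|\eta|\le3R/4$.

Let $S_-$ be a concentric ball of intermediate radius, and let $S_+=\{|\eta|\le R\}$. By Gr\"onwall's inequality, Definition \ref{def:inv}(b) holds for small $\omega$. Part (a) is clear, and (c) follows from the choice of $R$.
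\end{proof}

\subsection{A Matching Lower Bound for Solving Problem \ref{p2}}\label{sec:lower}

The next proof uses only one property of a causal controller: two signals that agree on $[0,t]$ produce the same state on $[0,t]$. It therefore also covers controllers that measure $d$.

\begin{theorem}\label{thm:lower}
Consider the system \eqref{sys} and the safe set \eqref{safe}. Suppose that Assumptions \ref{as1} and \ref{as2} hold and $\rho^*<\infty$. Then there is $c>0$ such that, for every sufficiently small neighborhood $N$ of the origin, $W=W_\omega$ with sufficiently small $\omega>0$, and all $U\ge1$,
\begin{equation}\label{lower}
\delta^*(U)\ge c\,\omega^rU^{1-\rho^*}.
\end{equation}
The bound also holds for the signals with $y_d\equiv0$ alone, provided that
\begin{equation}\label{rosen}
\begin{bmatrix}\pa_xf(0)-zI&g_1(0)&g_2(0)\\ \pa_xh(0)&0&0\end{bmatrix}
\end{equation}
has full row rank whenever $\operatorname{Re}z>0$.
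\end{theorem}

\begin{proof}
Let $\rho=\rho^*+1$, so that $E^u\not\subset\Lie_\rho(0)$, and let $I'=\{i\le p:r_i\ge\rho\}$. Take $N$ and $\omega$ so small that $|\eta|,|e|,|w|\le\eps$, where $\eps\le1$ is fixed below. Constants $C$ do not depend on $\eps,\omega,U$ or the controller.

\emph{Step 1: A mode that oscillations do not reach.} By Nagano's theorem, there are analytic coordinates $\eta=(\eta_1,\eta_2)$ in which all fields of $\Lie_\rho$ are tangent to $\{\eta_2=0\}$, and the tangent space of this manifold at the origin is $\Lie_\rho(0)$. Let $q_2$ be the second block of $q$. The matrix $A$ is block triangular, so $A_2=\pa_{\eta_2}q_2(0)$ is hyperbolic. Since $E^u\not\subset\Lie_\rho(0)$, there is a complex row vector $\nu\ne0$ with
\[
\nu A_2=z\nu,\qquad\operatorname{Re}z>0 .
\]
Tangency of the generators and analyticity in $v$ give
\begin{equation}\label{affine}
q_2\big((\eta_1,0),\iota v,0\big)=\sum_{i\in I'}\gamma_i(\eta_1)v_i,\qquad v\in V_\rho,
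\end{equation}
with analytic $\gamma_i$. Write $e=\iota v+e'$, where $v\in V_\rho$ consists of the entries $e_{i,r_i-1}$, $i\in I_\rho$. Put $H=\pa_wq_2(0)$. The mean value theorem in $(\eta_2,e',w)$ shows that
\[
\Big|q_2-\sum_{I'}\gamma_iv_i-A_2\eta_2-Hw\Big|\le C\eps(|\eta_2|+|w|)+C|e'| .
\]
For $i\in I'$, $v_i$ is the derivative of $e_{i,r_i-2}$, which is an entry of $e'$. Since $\dot\eta_1$ is bounded, the variable
\[
\zeta=\eta_2-\sum_{i\in I'}\gamma_i(\eta_1)e_{i,r_i-2}
\]
satisfies
\begin{equation}\label{zeta}
\begin{gathered}
\dot\zeta=A_2\zeta+Hw+\Delta,\\
|\Delta|\le C\eps(|\zeta|+|w|)+C|e'| .
\end{gathered}
\end{equation}

\emph{Step 2: The signal excites this mode.} Write $\nu Hw=\pi(D)y_d+\pi_d(D)d$, with polynomial rows $\pi,\pi_d$ and $\deg\pi_i<r_i$. Recall that $q$ depends on $e$ and $y_d$ only through the output derivatives. Hence the linearization of \eqref{sys} satisfies
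\[
(D-z)\nu\eta_2=\pi(D)y+\pi_d(D)d ,
\]
where $\eta_1$ and the added outputs are absent by \eqref{affine}. Divide $\pi(s)$ and $\pi_d(s)$ by $s-z$ and move the quotients to the left. This gives
\[
(D-z)\big(\nu'x+\pi'(D)d\big)=\pi(z)y+\pi_d(z)d
\]
for a row vector $\nu'$ and a polynomial row $\pi'$. Here $\nu'\ne0$, because $\eta$ and $e$ are independent coordinates. Comparing the highest derivatives of $d$ shows that $\pi'=0$. Therefore
\begin{gather*}
\nu'(\pa_xf(0)-zI)=\pi(z)\pa_xh(0),\\
\nu'g_1(0)=0,\qquad\nu'g_2(0)=\pi_d(z).
\end{gather*}
Stabilizability implies $\pi(z)\ne0$, and full row rank of \eqref{rosen} implies $\pi_d(z)\ne0$.

Choose a smooth $\varphi\ge0$ supported in $(0,1)$ with $\int\exp(-zt)\varphi\,\mathrm dt\ne0$ and $|(\varphi,\dots,\varphi^{(r)})|\le1$. A \emph{pulse} is the signal $\omega\varphi$ placed in an entry of $y_d$ where $\pi(z)$ is nonzero, with all other entries zero. For the last claim of the theorem, place it instead in an entry of $d$ where $\pi_d(z)$ is nonzero. Sums of disjoint translates of a pulse are admissible. For one pulse, integration by parts gives
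\begin{equation}\label{pulse}
\Big|\int_0^\infty\exp(-zt)\,\nu Hw(t)\,\mathrm dt\Big|=c_*\omega,\qquad c_*>0 .
\end{equation}

\emph{Step 3: A small margin makes $e'$ small.} Suppose that a controller with $|u|\le U$ attains a margin $\delta>0$, and that
\[
\vartheta=(\delta U^{\rho^*-1})^{1/r}\le1 .
\]
Consider a half-line on which $|e_{i,0}|\le2\delta$ for all $i\le p$. For $i\in I'$ we have $|e_{i,r_i-1}|\le1$, so \eqref{lk} gives $|e_{i,k}|\le C\delta^{1/r}$ for $k\le r_i-2$. For the other $i\le p$ we have $r_i\le\rho^*$ and $|\dot e_{i,r_i-1}|\le CU$, so \eqref{lk} gives $|e_{i,k}|\le C(\delta U^{r_i-1})^{1/r_i}$ for $k<r_i$. On that half-line, therefore,
\begin{equation}\label{eprime}
|e'|\le C\vartheta .
\end{equation}

\emph{Step 4: The response to a new pulse.} Since $A_2$ is hyperbolic, every bounded solution of $\dot\zeta=A_2\zeta+\Delta'$ on a half-line $[t_*,\infty)$ satisfies
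\begin{gather*}
\sup|\zeta|\le C\big(|\zeta(t_*)|+\sup|\Delta'|\big),\\
\limsup|\zeta|\le C\limsup|\Delta'| .
\end{gather*}
For small $\eps$, the term $C\eps|\zeta|$ in \eqref{zeta} can be absorbed in both estimates.

Apply a signal made of finitely many pulses. By \eqref{zeta} and \eqref{eprime}, $|\zeta(t_*)|\le C\vartheta$ for all large $t_*$. Choose such a time after the last pulse, and add a pulse starting at $t_*$. By causality, $\zeta(t_*)$ does not change.

Suppose that the new response satisfies $\max_{i\le p}|e_{i,0}|\le2\delta$ on $[t_*,\infty)$. Then \eqref{eprime} holds there, and $\sup|\zeta|\le C(\omega+\vartheta)$. Boundedness of $\zeta$ gives
\[
\nu\zeta(t_*)=-\int_0^\infty\exp(-zt)\,\nu(Hw+\Delta)(t_*+t)\,\mathrm dt .
\]
With \eqref{pulse}, this implies $c_*\omega\le C\eps\omega+C\vartheta$. Fix $\eps$ so that $C\eps\le c_*/2$. Then $\vartheta\ge c'\omega$ for a constant $c'\in(0,1]$.

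\emph{Step 5: Repetition.} If $\vartheta<c'\omega$, the new response must have $\max_{i\le p}|e_{i,0}|>2\delta$ at some time $t\ge t_*$. Repeat Step 4 indefinitely, each time starting the next pulse after $t+1$. By causality, later pulses do not alter earlier violations. The limiting signal is admissible, and its error exceeds $2\delta$ at arbitrarily large times. This contradicts \eqref{goal}. Hence no positive margin below $(c'\omega)^rU^{1-\rho^*}$ is attained, and neither is the margin zero.
\end{proof}

The three theorems combine to give the main result.

\begin{theorem}\label{thm:law}
Consider the system \eqref{sys}, the safe set \eqref{safe} and the index \eqref{index}. Suppose that Assumptions \ref{as1} and \ref{as2} hold. For every sufficiently small open neighborhood $N$ of the origin, there is $\omega_0>0$ with the following property. For $W=W_\omega$ with $0<\omega\le\omega_0$, there are $c,C,U_0>0$ such that, for all $U\ge U_0$,
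\begin{align*}
cU^{1-\rho^*}\le\delta^*(U)&\le CU^{1-\rho^*}&&\text{if }\rho^*<\infty,\\
\delta^*(U)&=0&&\text{if }\rho^*=\infty .
\end{align*}
In particular, arbitrarily small margins are attainable if and only if $E^u\subset\Lie_2(0)$. In that case the upper bounds are provided by the DOB-CBF-QP \eqref{qp}, from a nonempty open set of initial states that does not depend on $U$ or the margin.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}.

If $\rho^*\ge2$, apply Theorem \ref{thm:cycle} with $\rho=\rho^*$, and then Theorem \ref{thm:design} with a fixed small $\eps$. Consider the states in $N$ with $\eta\in\operatorname{int}S_-$ for which all $s_{i,k}(0)$, $k<r_i$, computed with $w=0$, lie in $(5\eps/4,7\eps/4)$. They form a nonempty open set, and they satisfy \eqref{init} for all $|w(0)|\le\omega_0$ if $\omega_0$ is small. For finite $\rho^*$, the choice $\Omega=U/C_1$ gives the margin $6C_0(U/C_1)^{1-\rho^*}$. For $\rho^*=\infty$, keep $\Omega=\Omega_0$ and let $\kappa\to0$.

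If $\rho^*=1$, we only need some controller that keeps $x$ in $N\cap\C$. Since $A$ and $b$ are invertible, \eqref{nf} with $w=0$ has a controlled equilibrium arbitrarily near the origin with $y_i>0$ for all $i\le p$. By Assumption \ref{as2}, an affine feedback makes it locally exponentially stable. For small $\omega_0$, the solution starting there remains in $N\cap\C$ with bounded input.
\end{proof}

\begin{remark}\label{rem:generic}
Suppose that $p=m$, and that the system is linear or all $r_i=1$. Then $\Lie_2(0)=\{0\}$, and the test reduces to the minimum-phase condition.

In general, $\Lie_\rho(0)$ is $A$-invariant, as one sees by taking brackets with $Q(\cdot,0)$. Hence $\rho^*\ge r_i$ whenever $r_i\ge2$ and the pair $(A,\pa_{v_i}^2Q(0,0))$ is stabilizable. This holds for an open dense set of values of these two Taylor coefficients. In this sense, the margin is generically removable once some relative degree is at least two.
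\end{remark}

\begin{remark}
Theorem \ref{thm:law} does not conflict with \cite{grizzle,seron}, which concern errors that tend to zero or are square integrable. Here the error is small but persistent, and the state oscillates with an amplitude that does not shrink with the margin.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples are worked out analytically.

\begin{example}
Consider a pole of unit length on a cart whose rail has inclination $\gamma\in[0,\pi/2)$:
\[
\ddot y=u,\qquad\ddot\theta=g\sin\theta-u\cos(\theta+\gamma)+d .
\]
Here $y$ is the distance to a wall, $\theta$ is the angle from the upward vertical, and $d$ is a mismatched torque. The safe set is $\{y\ge0\}$, so $r=2$. With $\eta_1=\theta$ and $\eta_2=\dot\theta+\dot y\cos(\theta+\gamma)$,
\begin{align*}
\dot\eta_1&=\eta_2-\dot y\cos(\eta_1+\gamma),\\
\dot\eta_2&=g\sin\eta_1-\eta_2\dot y\sin(\eta_1+\gamma)\\
&\quad+\tfrac12\dot y^2\sin(2\eta_1+2\gamma)+d .
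\end{align*}
The eigenvalues of $A$ are $\pm\sqrt g$. Both assumptions hold, and \eqref{rosen} has full row rank. The algebra $\Lie_2$ is generated by
\[
(\eta_2,\ g\sin\eta_1)\quad\text{and}\quad(0,\ \sin(2\eta_1+2\gamma)).
\]
If $\gamma=0$, both fields vanish at the origin and $\rho^*=1$. Near the upright equilibrium, the cart must then keep a positive worst-case margin, however strong its motor is. If $\gamma>0$, Remark \ref{rem:generic} gives $\rho^*=2$, and the least margin has order $1/U$.

On an inclined rail, Theorem \ref{thm:design} also handles disturbances that are not small. Let $y_d\equiv0$ and $|d|\le\bar d<g\sin\gamma$, with any known bounds on $\dot d$ and $\ddot d$. Choose $\theta_0\in(-\gamma,0)$ and $a_0$ with $\bar d<a_0<g|\sin\theta_0|$. Use the profiles $\sigma\sin2\pi s$ and $0$ for fractions $\lambda$ and $1-\lambda$ of a cycle of length $T$. The weighted average of the two fields \eqref{avg} is
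\[
\big(\eta_2,\ g\sin\eta_1+\tfrac14\lambda\sigma^2\sin(2\eta_1+2\gamma)+d\big).
\]
Put $\chi=\eta_2+\eta_1-\theta_0$ and $V=(\eta_1-\theta_0)^2+\chi^2$. For large $\sigma$ and $\eta_1$ near $\theta_0$, some $\lambda(\eta)\in[0,1]$ makes the second component equal to $d-a_0\operatorname{sgn}\chi$. The derivative of $V$ along this field is at most $-2V$ when $|\chi|\le(a_0-\bar d)/2$.

One cycle therefore takes $V$ to at most $(1-2T)V+O(T^2)$, uniformly in $d$. For small $T$, a small sublevel set of $V$ is $2$-invariant on average. The normal form is global, so $N$ can be any bounded open set containing the states that correspond to $\Gamma$. From initial states satisfying \eqref{init}, the cart settles within $O(1/U)$ of the wall without crossing it, while the pole stays near $\theta_0$.
\end{example}

\begin{example}
Let $r\ge3$, take the safe set $\{y_1,y_2\ge0\}$, and consider
\begin{gather*}
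\ddot y_1=u_1,\qquad y_2^{(r)}=u_2,\qquad\dot\eta_1=-\eta_1+\big(y_2^{(r-1)}\big)^2,\\
\dot\eta_2=\eta_2+y_1+k_1\dot y_1^2+k_2\eta_1^2+d .
\end{gather*}
Both assumptions hold, and $E^u$ is the $\eta_2$-axis. For $3\le\rho\le r$, the algebra $\Lie_\rho$ is generated by $Q_0=(-\eta_1,\eta_2+k_2\eta_1^2)$ and $X=(2,0)$, and
\[
[X,[X,Q_0]]=(0,8k_2).
\]
The algebra $\Lie_2$ has the further generator $(0,2k_1)$. The least local margin thus has order $U^{1-r}$ if $k_2\ne0$, and order $1/U$ if $k_2=0$ and $k_1\ne0$. It is bounded away from zero if $k_1=k_2=0$.

All these systems have the same linearization. The case $k_2\ne0$ shows that the stabilizability test of Remark \ref{rem:generic} cannot replace the full Lie algebra.
\end{example}

\section{Conclusion}\label{sec:con}

Under Assumptions \ref{as1} and \ref{as2}, near a boundary equilibrium and for small smooth signals, one Lie bracket index decides whether the safety margin can be removed and fixes its order in the input bound. When the margin can be removed, a DOB-CBF-QP achieves that order even if the zero dynamics are unstable. The design relies on an exact model and exact state measurements, and its observer gain grows as the margin shrinks. Measurement noise, zeros on the imaginary axis, and disturbances that change the input relative degree are not covered and remain to be studied.

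\end{document}
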